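# The breakdown point of median-centred spherical principal components

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Gervini (2008) showed that the breakdown point of a spherical principal component is at most $\delta/(1+\delta)$, where $\delta$ is the distance from the corresponding eigenvalue of the sign covariance operator to the rest of its spectrum. For processes with no atoms and with sign-symmetric component scores, of finite or infinite rank at least two, we prove that it is at least $\delta/(4+\delta)$. No moment or density condition is needed, the displacement of the median is taken into account, and the constant 4 is the best possible for this class. We also bound the maximum bias from both sides. Under an inverse moment condition and an explicit condition on the eigenvalue spacings, which requires $\delta$ to be small, we find the breakdown point exactly. For scale mixtures of Gaussian processes the earlier upper bound is never attained when $\delta>0$.

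*Some key words*: Breakdown point; Functional data; Maximum bias; Spatial median; Spatial sign covariance operator.

## 1. INTRODUCTION

Spherical principal components are obtained by centring the curves at their spatial median, scaling them to unit norm, and diagonalizing the resulting covariance operator. They were introduced by Locantore et al. (1999) and Marden (1999), and their functional version is due to Gervini (2008). Boente et al. (2014) proved Fisher consistency for elliptical processes. Dürre et al. (2014) and Boente et al. (2019) developed the asymptotic theory with an estimated centre.

Less is known about the amount of contamination these estimators withstand. Theorem 7 of Gervini (2008) gives an upper bound for the breakdown point under a finite-dimensional model with symmetric and exchangeable scores. It is obtained from symmetric contaminations, which leave the median in place. Raymaekers & Rousseeuw (2019) and Leyder et al. (2024) study breakdown of the eigenvalues of generalized sign covariance matrices, which does not control the eigenvectors. The closest lower bounds that we know are those of Han et al. (2025) for winsorized principal subspaces, which have the spherical ones as a limiting case. Their bounds are proportional to an eigenvalue spacing, but the data are taken to be centred already, so the centre does not react to the outliers. Kim & Jung (2025) give a bound of the same kind for estimators based on pairwise differences, which need no centre.

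With a fixed centre, contamination adds a small positive operator to the sign covariance operator, and standard perturbation theory applies (Davis & Kahan, 1970; Seelmann, 2017). With the median as centre, the outliers also change the direction of every uncontaminated curve, and the median may move far when the distribution is concentrated near a line. Controlling this second effect is the subject of this article.

In § 3 we show, for atomless sign-symmetric models, that Gervini's bound is correct within a factor of four. In § 4 we lower his bound, and prove that the new one is exact under an inverse moment condition and a spacing condition. Section 5 treats Gaussian scale mixtures. All proofs are in the Appendix.

## 2. THE MEDIAN AND THE SPHERICAL PRINCIPAL COMPONENTS

For $x\in L^2(T)$, with $T$ an interval, let $U(x)=x/\|x\|$, with the usual convention $U(0)=0$. We write $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm.

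The median $M(P)$ minimizes the convex function $m\mapsto\int(\|x-m\|-\|x\|)P(dx)$. It exists, and it is unique if $P$ is not concentrated on a line (Kemperman, 1987). Taking directional derivatives shows that $m=M(P)$ if and only if $\|\int U(x-m)P(dx)\|\le P(\{m\})$. The sign covariance operator is
$$R(P)=\int U\{x-M(P)\}\otimes U\{x-M(P)\}\,P(dx).$$
A $k$th spherical principal component $\Phi_k(P)$ is any unit eigenfunction belonging to the $k$th largest eigenvalue of $R(P)$.

The central distribution $P_0$ is that of
$$X=\mu+\sum_{j\ge1}Y_j\phi_j, \tag{1}$$
where $\{\phi_j\}$ is orthonormal. The following assumptions are part of model (1):

(a) the joint law of the $Y_j$ is invariant under changes of sign of the individual $Y_j$;

(b) $P_0$ has no atoms and is not concentrated on a line.

The scores need not be independent or exchangeable, and all but finitely many may vanish. The model covers the elliptical processes that satisfy (b). It also covers the distributions satisfying (b) in model (8) of Gervini (2008), whose marginal symmetry we read as (a).

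Under (1), $M(P_0)=\mu$, and from now on we take $\mu=0$. Also $R(P_0)=\sum_j\tilde\lambda_j\phi_j\otimes\phi_j$ with $\tilde\lambda_j=E(Y_j^2/\|X\|^2)$. We number the components so that $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$, and put
$$d_j=\tilde\lambda_j-\tilde\lambda_{j+1},\qquad \delta_k=\min(d_{k-1},d_k),$$
with $d_j=\infty$ for $j\le0$.

Let $\mathcal N_\varepsilon$ consist of all $P=(1-\varepsilon)P_0+\varepsilon Q$, with $Q$ an arbitrary probability measure. The maximum bias and the breakdown point are those of Gervini (2008):
$$B_k(\varepsilon)=\sup_{P\in\mathcal N_\varepsilon}\arccos|\langle\Phi_k(P),\phi_k\rangle|,\qquad \varepsilon_k^*=\inf\{\varepsilon:B_k(\varepsilon)=\pi/2\}.$$
When $\Phi_k(P)$ is not unique, the supremum includes all choices. Throughout,
$$t=\varepsilon/(1-\varepsilon).$$

Define
$$g(m)=E\{U(m-X)\},\qquad S(m)=E\{U(X-m)\otimes U(X-m)\}.$$
Since $P_0$ has no atoms, $m$ is the median of $P\in\mathcal N_\varepsilon$ if and only if
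$$g(m)=t\int\xi\,dQ, \tag{2}$$
where $\xi(x)=U(x-m)$ for $x\ne m$, and $\xi(m)$ is some element of norm at most one. In that case
$$R(P)=(1-\varepsilon)\{S(m)+tW\},\qquad W=\int_{x\neq m}\xi\otimes\xi\,dQ. \tag{3}$$

## 3. ROBUSTNESS WITHOUT MOMENT CONDITIONS

The first theorem bounds the combined effect of the outliers and of the shift that they cause in the median.

**THEOREM 1.** *Under model* (1), *every $P\in\mathcal N_\varepsilon$ with $0\le\varepsilon<1$ satisfies*
$$\|R(P)-(1-\varepsilon)R(P_0)\|_1\le4\varepsilon. \tag{4}$$

The proof does not bound the displacement $m$ of the median. It compares $S(m)-S(0)$ directly with $g(m)$, whose norm is at most $t$ by (2). Sign symmetry ensures that the contributions to $g(m)$ from different values of $\|X\|$ cannot cancel.

**THEOREM 2.** *Under model* (1), *if $\delta_k>0$, then*
$$B_k(\varepsilon)\le\tfrac12\arcsin(4t/\delta_k)\quad\text{for }4t<\delta_k, \tag{5}$$
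$$B_k(\varepsilon)\ge\tfrac12\arcsin(t/\delta_k)\quad\text{for }t<\delta_k, \tag{6}$$
*and*
$$\frac{\delta_k}{4+\delta_k}\le\varepsilon_k^*\le\frac{\delta_k}{1+\delta_k}. \tag{7}$$

The upper bound in (7) is Gervini's, and his contaminations prove it in the present model as well. The lower bound shows that the spacing alone determines the order of the breakdown point, whatever the dimension, the tails or the concentration of $P_0$.

The constant cannot be improved, and sign symmetry cannot be weakened to symmetry about the centre.

**THEOREM 3.** (i) *For every $c\in(0,4)$ there is a two-component model* (1) *with $\varepsilon_1^*<\delta_1/(c+\delta_1)$. Hence* 4 *is the best constant in* (4), (5) *and* (7).

(ii) *There is a family of atomless two-dimensional distributions, symmetric about zero, along which $0<\delta_1\to0$ and $\varepsilon_1^*=O(\delta_1^2)$. Here $\tilde\lambda_j$ and $\phi_j$ are the eigenvalues and eigenfunctions of $R(P_0)$.*

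The example in (i) has non-exchangeable scores, and its outliers sit at the contaminated median, so it uses the convention $U(0)=0$. We do not determine the best constant for the subclass with exchangeable scores.

## 4. THE EXACT BREAKDOWN POINT

More can be said when
$$K=\sup_m E(\|X-m\|^{-2})<\infty, \tag{8}$$
a condition used for the median by Cardot et al. (2017). Put
$$h=\inf_{\|v\|=1}E\left\{\frac{1-\langle U(X),v\rangle^2}{\|X\|}\right\},\qquad L=K/h^2.$$
The positive operator $E\{U(X)\otimes U(X)/\|X\|\}$ has rank at least two, so its norm is less than its trace, and $h>0$. In Gervini's model, $1/h$ is the gross-error sensitivity of the median. The constant $L$ is scale-invariant and does not depend on $k$.

**THEOREM 4.** *Under* (1) *and* (8), *the constant* 4 *may be replaced by $1+12Lt$ in* (4) *and, if $\delta_k>0$, in both places in* (5). *Consequently, if $\delta_k>0$,*
$$\frac{\delta_k}{1+\delta_k}-12L\delta_k^2\le\varepsilon_k^*\le\frac{\delta_k}{1+\delta_k}.$$

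For a fixed process of infinite rank satisfying (8), with distinct $\tilde\lambda_j$, it follows that $\varepsilon_k^*/\delta_k\to1$ as $k\to\infty$. Together with (6), the theorem also gives $B_k(\varepsilon)/\varepsilon\to1/(2\delta_k)$ as $\varepsilon\to0$. Under (8), therefore, the gross-error sensitivity in Theorem 8 of Gervini (2008) is the slope at zero of the maximum bias curve.

To find the exact breakdown point, consider outliers on the axis of $\phi_{j+1}$ that pull the median to $r\phi_{j+1}$. Writing $S_{ii}(m)=\langle S(m)\phi_i,\phi_i\rangle$, let
$$\gamma_j(r)=\langle g(r\phi_{j+1}),\phi_{j+1}\rangle,\qquad A_j(r)=S_{jj}(r\phi_{j+1})-S_{j+1,j+1}(r\phi_{j+1}).$$
Thus $\gamma_j(r)$ is the value of $t$ needed to move the median that far, and $A_j(r)$ is the spacing that remains to be closed. Define $t_0=\infty$ and
$$t_j=\inf_{r\ge0}\max\{\gamma_j(r),A_j(r)\},\qquad t_k^*=\min(t_{k-1},t_k).$$
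The choice $r=0$ gives $t_j\le d_j$, which corresponds to Gervini's bound.

**THEOREM 5.** *Assume model* (1) *and $\delta_k>0$.*

(i) *We have $\varepsilon_k^*\le t_k^*/(1+t_k^*)$.*

(ii) *If* (8) *holds and*
$$25L\delta_k^2\le\min(d_{k-2},d_{k-1},d_k,d_{k+1}), \tag{9}$$
*then*
$$\varepsilon_k^*=\frac{t_k^*}{1+t_k^*}.$$
*When $\tilde\lambda_{k+1}=0$, the term $d_{k+1}$ may be omitted from* (9).

Condition (9) asks that $\delta_k\le1/(25L)$ and that the neighbouring spacings be at least $25L\delta_k^2$. We do not claim equality without it.

## 5. EXAMPLE: GAUSSIAN SCALE MIXTURES

Let
$$X=V\sum_{j\ge1}\lambda_j^{1/2}Z_j\phi_j, \tag{10}$$
where the $Z_j$ are independent standard Normal variables, $V>0$ is independent of them, and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ is summable with $\lambda_2>0$. This includes Gaussian and $t$ processes, and every atomless elliptical process of infinite rank (Boente et al., 2014, Proposition 2.1).

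For fixed $j$, put
$$D(u)=\prod_i(1+u\lambda_i)^{-1/2},\qquad D_a(u,r)=D(u)\,E\left[V^{-a}\exp\left\{-\frac{ur^2}{2V^2(1+u\lambda_{j+1})}\right\}\right].$$
We show in the Appendix that, for $r>0$,
$$\gamma_j(r)=\frac r{(2\pi)^{1/2}}\int_0^\infty\frac{D_1(u,r)}{u^{1/2}(1+u\lambda_{j+1})}\,du, \tag{11}$$
$$A_j(r)=\frac12\int_0^\infty\left\{\frac{(\lambda_j-\lambda_{j+1})D_0(u,r)}{(1+u\lambda_j)(1+u\lambda_{j+1})}-\frac{r^2D_2(u,r)}{(1+u\lambda_{j+1})^2}\right\}du. \tag{12}$$
These are noncentral versions of the integral representation of $\tilde\lambda_j$ in Dürre et al. (2016).

**THEOREM 6.** *Assume* (10).

(i) *If $\lambda_j>\lambda_{j+1}$, the equation $\gamma_j(r)=A_j(r)$ has a unique positive root $r_j$, and $t_j=\gamma_j(r_j)<d_j$. Hence $\varepsilon_k^*<\delta_k/(1+\delta_k)$ whenever $\delta_k>0$.*

(ii) *Suppose that $E(V^{-2})<\infty$, that the $\lambda_j$ are positive and distinct, and that the ratios $(\lambda_{j+1}-\lambda_{j+2})/(\lambda_j-\lambda_{j+1})$ are bounded away from zero and infinity. Then $\varepsilon_k^*=t_k^*/(1+t_k^*)$ for all but finitely many $k$, and, as $k\to\infty$,*
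$$\varepsilon_k^*=\frac{\delta_k}{1+\delta_k}-\frac{E(\|X\|^{-2})}{\{E(\|X\|^{-1})\}^2}\,\delta_k^2+o(\delta_k^2).$$

Part (ii) applies to Gaussian and $t$ processes with $\lambda_j=j^{-a}$, $a>1$, or with geometrically decreasing eigenvalues.

The loss caused by the movement of the median can be substantial for any eigenvalue sequence. Let $V=\eta$ with probability $\alpha=d_j/(2+d_j)$, and $V=1/\eta$ otherwise. The spacings do not depend on $V$. As $\eta\to0$, we have $\gamma_j(1)\to\alpha$ and $A_j(1)\to(1-\alpha)d_j-\alpha=\alpha$. Choosing $j\in\{k-1,k\}$ with $d_j=\delta_k>0$, we obtain from Theorem 5(i) that $\limsup_{\eta\to0}\varepsilon_k^*\le\delta_k/(2+2\delta_k)$, which is half of Gervini's bound.

## APPENDIX

### *Technical details*

**A pointwise inequality.** Fix a unit vector $e$ and an orthogonal projection $\Pi$. Let $G=I-2\Pi$, and define $\theta\in[0,\pi/2]$ by $\cos\theta=\|\Pi e\|$. For $\kappa\in[0,1]$ put
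$$s=\min\{\tfrac{15}{14}\tan^2\theta,\ 2\sin^2\theta\},\qquad y(\kappa)=2\max\{\kappa(1-\kappa^2),\,1-\kappa\},$$
$$\omega_\kappa=\kappa(4\Pi e+se)+y(\kappa)e.$$
In particular $\omega_0=2e$ and $\omega_1=4\Pi e+se$. For $x\notin\{0,e,-e\}$ let
$$p=p(x)=\frac{U(e+x)+U(e-x)}2,\qquad q=q(x)=\frac{U(e+x)-U(e-x)}2,$$
$$\Delta(x)=p\otimes p+q\otimes q-U(x)\otimes U(x).$$
Finally, let $\kappa(x)=1/\|x\|$ if $\|x\|>1$, and $\kappa(x)=0$ otherwise.

**LEMMA A1.** *For $x\notin\{0,e,-e\}$, we have $\operatorname{tr}\{G\Delta(x)\}\le\langle p(x),\omega_{\kappa(x)}\rangle$.*

*Proof.* If $x$ is a multiple of $e$, then $\Delta=0$ and the right-hand side is 0 or 2. Otherwise $p$ and $q$ are nonzero and orthogonal. Put $a=\|p\|^2$, $b=\|q\|^2=1-a$ and
$$\rho=\frac{\|e+x\|-\|e-x\|}{\|e+x\|+\|e-x\|}\in(-1,1),\qquad\alpha=a+\rho^2b,\qquad\nu=b+\rho^2a.$$
From $e\pm x=\|e\pm x\|(p\pm q)$ and $\|e\|=1$ we get $e=\alpha^{-1/2}(p+\rho q)$ and $x=\alpha^{-1/2}(q+\rho p)$. Hence
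$$\langle p,e\rangle=a\alpha^{-1/2}>0,\qquad\|x\|^2=\nu/\alpha,\qquad\nu-\alpha=(b-a)(1-\rho^2).$$
The operator $\Delta$ acts in the plane with orthonormal basis $U(p),U(q)$. There it is the symmetric traceless matrix with first row
$$\nu^{-1}\big(ab(1-\rho^2),\ -\rho(ab)^{1/2}\big).$$
Since $\alpha\nu=ab(1-\rho^2)^2+\rho^2$, we have $\|\Delta\|^2=ab\alpha/\nu$.

Suppose first that $\|x\|\le1$, so that $b\le a$. By Jensen's inequality $\alpha^2\le a+\rho^4b$, and so $b\alpha^2\le ab+\rho^2a^2=a\nu$. This says that $\|\Delta\|\le\langle p,e\rangle$. Therefore $\operatorname{tr}(G\Delta)\le2\|\Delta\|\le\langle p,\omega_0\rangle$.

Now suppose that $\|x\|>1$. Then $a<1/2$, $\kappa=(\alpha/\nu)^{1/2}$ and $\kappa\langle p,e\rangle=a\nu^{-1/2}$. Define $F$ by
$$\Delta=-\kappa(e\otimes p+p\otimes e)+2\kappa\langle p,e\rangle\,U(p)\otimes U(p)+F. \tag{A1}$$
In the same basis, $F$ is symmetric and traceless with first row
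$$\nu^{-1}\big(ab(1-\rho^2),\ -\rho(ab)^{1/2}(1-\nu^{1/2})\big).$$
Let $\tau>0$ be given by $\tau^2=a(1-\rho^2)=1-\nu$, so that $\tau^2<1/2$. From $0\le1-\nu^{1/2}\le\tau^2$ we obtain
$$\|F\|\le\kappa\langle p,e\rangle(1-\rho^2)b^{1/2}.$$
Moreover $b^{1/2}\le1-a/2=(b-a)+3a/2$ and $(b-a)(1-\rho^2)=\nu(1-\kappa^2)\le1-\kappa^2$. Thus
$$\operatorname{tr}(GF)\le2\|F\|\le\kappa\langle p,e\rangle\{2(1-\kappa^2)+3\tau^2\}.$$
Define $\chi\in[0,\pi/2]$ by $\sin\chi=\|\Pi U(p)\|$. Then (A1) gives
$$\operatorname{tr}(G\Delta)\le4\kappa\langle p,\Pi e\rangle+\kappa\langle p,e\rangle\{2(1-\kappa^2)+3\tau^2-4\sin^2\chi\}.$$
It remains to prove that
$$3\tau^2-4\sin^2\chi\le s. \tag{A2}$$

Since $\alpha=\rho^2+\tau^2$, the arithmetic-geometric mean inequality gives
$$\langle e,U(p)\rangle^2=\frac{\tau^2}{(1-\rho^2)(\rho^2+\tau^2)}\ge\frac{4\tau^2}{(1+\tau^2)^2}=\sin^2(2\arctan\tau).$$
Splitting $e$ and $U(p)$ along the range and kernel of $\Pi$ gives $\langle e,U(p)\rangle\le\sin(\theta+\chi)$. Hence $2\arctan\tau\le\theta+\chi$. Both $s$ and $\sin^2\chi$ increase with their angles, so it suffices to prove (A2) when $\theta+\chi=2\arctan\tau$. We check the two terms in the definition of $s$ in turn.

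If $\sin^2\chi\ge3/8$, the left-hand side of (A2) is negative. Otherwise, convexity of the tangent and the Cauchy–Schwarz inequality give
$$3\tau^2\le\tfrac34(\tan\theta+\tan\chi)^2\le\tfrac{15}{14}\tan^2\theta+\tfrac52\tan^2\chi\le\tfrac{15}{14}\tan^2\theta+4\sin^2\chi.$$
For the second term,
$$2\sin^2\theta+4\sin^2\chi=3-\cos2\theta-2\cos2\chi\ge3-|1+2\exp\{2\mathrm i(\theta+\chi)\}|=3-\left\{9-\frac{32\tau^2}{(1+\tau^2)^2}\right\}^{1/2}.$$
The last expression is at least $3\tau^2$ if $9(2-\tau^2)(1+\tau^2)^2\le32$. This polynomial increases with $\tau^2$ on $[0,1/2]$ and equals $243/8<32$ at $\tau^2=1/2$. □

**Proof of Theorem 1.** Let $m=M(P)$. By (3), we must show that $\|S(m)-S(0)+tW\|_1\le4t$. This is clear if $m=0$. Otherwise rescale so that $m=e$ is a unit vector. Let $\Pi$ be the negative spectral projection of $S(e)-S(0)+tW$. The trace norm then equals $\operatorname{tr}[G\{S(e)-S(0)+tW\}]$.

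Complete $\{\phi_j\}$ to an orthonormal basis, with signs chosen so that all coordinates $e_j$ of $e$ are nonnegative. By symmetry, $S(e)-S(0)=E\{\Delta(X)\}$ and $g(e)=E\{p(X)\}$.

Every coordinate of $E\{p(X)\mid\|X\|\}=E\{U(e-X)\mid\|X\|\}$ is nonnegative. Indeed, averaging the $j$th coordinate of $U(e-X)$ over the sign of $Y_j$ gives $\{f(e_j-Y_j)+f(e_j+Y_j)\}/2$. Here $f(z)=z/(z^2+c)^{1/2}$ is odd and nondecreasing, and $c\ge0$ depends only on the other coordinates.

Let $\omega^*$ be the coordinatewise maximum of $\omega_\kappa$ over $\kappa\in[0,1]$. Since $\kappa(X)$ is a function of $\|X\|$, Lemma A1 gives $\operatorname{tr}[G\{S(e)-S(0)\}]\le\langle g(e),\omega^*\rangle$. By (2) and (3), the trace norm is therefore at most
$$t\int\{\langle\xi,\omega^*\rangle+1(x\ne e)\langle\xi,G\xi\rangle\}\,Q(dx).$$
It now suffices to prove that
$$\|\omega^*\|\le4,\qquad\langle v,\omega^*\rangle+\langle v,Gv\rangle\le4\quad\text{for }\|v\|=1. \tag{A3}$$

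Let $e'=e-\Pi e$. As $(4+s)e=\omega_1+4e'$, we have $\omega_\kappa=(\kappa+\beta)\omega_1+4\beta e'$, with $0\le\beta=y(\kappa)/(4+s)\le y(\kappa)/4$. For the two branches of $y$, the quantity $(\kappa+y/4)^2+3(y/4)^2$ equals $1-(1-\kappa^2)^3$ and $1-\kappa+\kappa^2$ respectively. Hence $(\kappa+\beta)^2+3\beta^2\le1$. Applying the Cauchy–Schwarz inequality in each coordinate and summing, we get
$$\|\omega^*\|^2\le\|\omega_1\|^2+\tfrac{16}3\|e'\|^2=16\cos^2\theta+(8s\cos^2\theta+s^2)+\tfrac{16}3\sin^2\theta.$$
If $s\le1$, the term in parentheses is at most $(60/7+2)\sin^2\theta$. If $s>1$, then $\sin^2\theta>1/2$, and the term is at most $(16-12\sin^2\theta)\sin^2\theta\le10\sin^2\theta$. In both cases it is at most $(32/3)\sin^2\theta$. This proves the first inequality in (A3).

For the second, put $\bar\omega=(\omega_0+\omega_1)/2=3\Pi e+e'+se/2$. Then
$$\omega_\kappa-\bar\omega=(2\kappa-1)\frac{\omega_1-\omega_0}2+\zeta e,\qquad0\le\zeta=y(\kappa)-2(1-\kappa)\le2(1-\kappa)\kappa^2.$$
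Since $8(1-\kappa)\kappa^3\le1$, we have $(2\kappa-1)^2+8\zeta^2\le1$. The same coordinatewise argument, together with $2\sin^2\theta\ge s$, gives
$$\|\omega^*-\bar\omega\|^2\le1+\frac{s^2}4+s(1-2\sin^2\theta)+\frac18\le\frac98+s-\frac{3s^2}4\le\Big(\frac74-\frac s2\Big)^2.$$
The last step holds because $s^2-11s/4+31/16$ has no real root. As $s\le2$, it follows that $\|\omega^*-\bar\omega\|\le7/4-s/2$.

For a unit vector $v$, put $z_1=\|\Pi v\|$ and $z_2=\|v-\Pi v\|$. Using $3z_1\cos\theta\le\cos^2\theta+9z_1^2/4$ and $z_2\sin\theta\le\sin^2\theta+z_2^2/4$, we find
$$\langle v,\bar\omega\rangle+\langle v,Gv\rangle\le\frac s2+3z_1\cos\theta+z_2\sin\theta+1-2z_1^2\le\frac s2+\frac94.$$
Adding the two bounds completes the proof of (A3). □

**Proof of Theorem 2.** We use the following known form of the $\sin2\theta$ theorem (Davis & Kahan, 1970; Seelmann, 2020), and recall the reflection argument for completeness.

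**LEMMA A2.** *Let $S(0)+F$ be compact and positive semidefinite, with $\|F\|_1\le w<\delta_k$. Then its $k$th eigenvalue is simple, and the corresponding eigenfunction makes an angle of at most $\frac12\arcsin(w/\delta_k)$ with $\pm\phi_k$.*

*Proof.* The spectrum of $F$ lies in an interval of length $w$. By Weyl's inequalities, the $k$th eigenvalue of $S(0)+uF$ is simple and isolated for $0\le u\le1$. The angle $\vartheta$ between its unit eigenfunction $\psi$ and $\pm\phi_k$ is therefore continuous in $u$, and it vanishes at $u=0$.

The reflection $J=2\psi\otimes\psi-I$ commutes with $S(0)+uF$, so $\|JS(0)J-S(0)\|=u\|F-JFJ\|\le w$. Now $J\phi_k$ is an eigenfunction of $JS(0)J$ with eigenvalue $\tilde\lambda_k$, at angle $2\vartheta$ from $\phi_k$. Hence
$$\delta_k\sin2\vartheta\le\|\{S(0)-\tilde\lambda_kI\}J\phi_k\|\le w.$$
By continuity $\vartheta$ stays below $\pi/4$, and the result follows. □

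Theorem 1 and Lemma A2, with $w=4t$, give (5) and the lower bound in (7).

For the remaining claims, let $Q$ put equal masses at $\pm z$, with $\|z\|=1$. The median stays at zero, and $R(P)$ is proportional to $S(0)+tz\otimes z$.

Suppose that $t<\delta_k$. Choose $l=k\pm1$ with $|\tilde\lambda_k-\tilde\lambda_l|=\delta_k$, and take $z=\phi_k\cos\alpha+\phi_l\sin\alpha$ with $\cos2\alpha=-t/(\tilde\lambda_k-\tilde\lambda_l)$. By Lemma A2, the $k$th eigenfunction lies in the invariant plane spanned by $\phi_k$ and $\phi_l$, at an angle $\vartheta<\pi/4$ from $\pm\phi_k$. Diagonalizing in that plane gives
$$\tan2\vartheta=\left|\frac{t\sin2\alpha}{\tilde\lambda_k-\tilde\lambda_l+t\cos2\alpha}\right|=\frac t{(\delta_k^2-t^2)^{1/2}},$$
which proves (6).

Finally, following Gervini (2008), take $z=\phi_{k+1}$ if $t>d_k$, or $z=\phi_k$ if $t>d_{k-1}$. In either case $\phi_k$ is an eigenfunction whose eigenvalue differs from the $k$th largest, so $\Phi_k(P)\perp\phi_k$. □

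**Proof of Theorem 3.** We work in a plane with orthonormal coordinates, and put $m=(1,0)$. All signs $\pm$ in the definitions of $X$ are independent and equiprobable. The factor $V$ is independent of everything else and uniform on $[1,1+\eta^2]$; it serves only to remove atoms.

(i) Fix $\vartheta\in(0,\pi/2)$ and $1/2<\alpha<1/(2-\sin^2\vartheta)$. Let
$$X=V\big(\pm(1+\eta\cos\vartheta),\ \pm\eta\sin\vartheta\big)$$
with probability $\alpha$, and $X=V(0,\pm1/\eta)$ otherwise. The operator $S(m)$ is diagonal, and, as $\eta\to0$,
$$\delta_1\to2\alpha-1,\qquad\|g(m)\|\to\frac{\alpha(1-\cos\vartheta)}2,\qquad S_{11}(m)-S_{22}(m)\to2\alpha-1-\alpha\sin^2\vartheta<0.$$
Take $Q$ to be the point mass at $m$, and $t=\|g(m)\|$. By (2) and (3), $M(P)=m$ and $R(P)=(1-\varepsilon)S(m)$. Thus $\Phi_1(P)\perp\phi_1$ for small $\eta$. As $\alpha$ increases to $1/(2-\sin^2\vartheta)$, the limiting value of $t/\delta_1$ tends to $1/\{2(1+\cos\vartheta)\}$. This tends to $1/4$ as $\vartheta\to0$.

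(ii) Let $X$ equal $\pm V(2,3\eta)$, $\pm V(3,-8\eta)$ and $\pm V\eta^{-2}(13\eta/24,1)$ with probabilities $1/4$, $1/4$ and $1/2$. Relations (2) and (3) do not use sign symmetry, so they still apply.

Up to $O(\eta^2)$, $U(X-m)$ takes the values $(1,3\eta)$, $(-1,-\eta)$, $(1,-4\eta)$ and $(-1,2\eta)$, each with probability $1/8$, and the values $\pm(13\eta/24,1)$, each with probability $1/4$. Hence $g(m)=O(\eta^2)$, and
$$S(0)=\begin{pmatrix}1/2&-\eta/48\\-\eta/48&1/2\end{pmatrix}+O(\eta^2),\qquad S(m)=\begin{pmatrix}1/2&\eta/48\\\eta/48&1/2\end{pmatrix}+O(\eta^2).$$
So $\delta_1\sim\eta/24$, and $S(m)=I-S(0)+F$ with $F$ traceless and of order $\eta^2$.

Let $z$ be a unit eigenvector of $F$ with eigenvalue $-\|F\|$. Let the measure $tQ$ put mass $\|g(m)\|$ at $m$, and mass $\|F\|$ at each of $m\pm z$. Then $t=O(\eta^2)$ and $M(P)=m$. On the plane, $S(m)+tW=(1+\|F\|)I-S(0)$, whose leading eigenvector is $\phi_2$. □

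**Proof of Theorem 4.** In this proof and the next, rescale $X$ so that $h=1$ and $K=L$.

Along a line $x+uv$ with $\|v\|=1$, the vector $U$ moves in a plane. If $a$ and $b$ are the radial and tangential components of $v$ at $x$, the polar angle $\vartheta$ satisfies $\vartheta'=b/\|x\|$ and $\vartheta''=-2ab/\|x\|^2$. Therefore
$$\|U''\|\le\tfrac12\|(U\otimes U)''\|_1=\{(\vartheta'')^2+4(\vartheta')^4\}^{1/2}\le2\|x\|^{-2}.$$
By polarization, mixed second derivatives in unit directions obey the same bound.

By (8) and Fubini's theorem, the integral of $\|X-\cdot\|^{-2}$ over any fixed segment is almost surely finite, so $X$ almost surely avoids that segment. We may thus take expectations in Taylor's formula. For $f=g$, and for $f=S$ with the norm $\|\cdot\|_1/2$, this gives
$$\|f(m+v)-f(m)-f'(m)v\|\le L\|v\|^2,\qquad\|f'(m)-f'(0)\|\le2L\|m\|. \tag{A4}$$
The operators involved are traceless, so these bounds for $S$ also hold in operator norm.

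By symmetry, $g(0)=0$ and $S'(0)=0$. Also
$$g'(m)=E\left\{\frac{I-U(X-m)\otimes U(X-m)}{\|X-m\|}\right\}\ge0,\qquad g'(0)\ge I.$$
For a unit vector $e$, the function $r\mapsto\langle g(re),e\rangle$ is therefore nondecreasing and at least $r-Lr^2$. The median $m$ satisfies $\|g(m)\|\le t$, so
$$\|m\|\le2t\ \text{ if }Lt<1/4,\qquad\|m\|\le10t/9\ \text{ if }Lt\le1/25. \tag{A5}$$

If $Lt<1/4$, it follows that $\|S(m)-S(0)+tW\|_1\le8Lt^2+t$. If $Lt\ge1/4$, then $1+12Lt\ge4$ and Theorem 1 applies. This proves the improved form of (4), and Lemma A2 gives the improved form of (5). Finally, $t<\delta_k-12L\delta_k^2$ implies $t+12Lt^2<\delta_k$. The bound on $\varepsilon_k^*$ follows because $t\mapsto t/(1+t)$ is 1-Lipschitz on $[0,\infty)$. □

**Proof of Theorem 5.** Let $j\in\{k-1,k\}$ with $j\ge1$, and write $\phi=\phi_{j+1}$. By sign symmetry, $g(r\phi)=\gamma_j(r)\phi$, and $S(r\phi)$ is diagonal in any orthonormal basis that extends $\{\phi_i\}$. Both are continuous in $r$, since $P_0$ has no atoms. The function $\gamma_j$ is nondecreasing, with $\gamma_j(0)=0$.

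(i) Fix $r\ge0$ and put $t=\max\{\gamma_j(r),A_j(r)\}$. For $u\in[0,1]$ let $t(u)=\max\{ut,\gamma_j(ur)\}\le t$. Let the measure $t(u)Q_u$ put masses $\{t(u)\pm\gamma_j(ur)\}/2$ at $(ur\pm1)\phi$. The distribution $\{P_0+t(u)Q_u\}/\{1+t(u)\}$ belongs to $\mathcal N_\varepsilon$ and has median $ur\phi$. Its sign covariance operator is proportional to the diagonal operator $S(ur\phi)+t(u)\phi\otimes\phi$.

The difference between entries $j$ and $j+1$ moves continuously from $d_j>0$ to $A_j(r)-t\le0$, so it vanishes at some $u$. At that point $\phi_k$ lies in an eigenspace of dimension at least two. Every eigenspace then contains a unit vector orthogonal to $\phi_k$, and so $B_k(\varepsilon)=\pi/2$. Taking the infimum over $r$ and $j$ proves (i).

(ii) Let $0<t<t_k^*$ and $\eta=t_k^*-t$. Since $t<\delta_k$, condition (9) gives $Lt\le1/25$, and $25Lt^2\le d_i$ for each spacing that appears in it. Take $P\in\mathcal N_\varepsilon$, with median $m$, and put $\Gamma=S(m)+tW$. Let $H_j=\operatorname{span}(\phi_1,\dots,\phi_j)$. We claim that, for all unit vectors $v_1\in H_j$ and $v_2\perp H_j$,
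$$\langle v_1,\Gamma v_1\rangle-\langle v_2,\Gamma v_2\rangle\ge\eta. \tag{A6}$$

Write $m=r\phi+n$ with $n\perp\phi$. Changing the sign of $\phi$ if necessary, assume that $r\ge0$. Put
$$\sigma=\|v_2-\langle v_2,\phi\rangle\phi\|,\qquad w=\|g(m)-\langle g(m),v_2\rangle v_2\|.$$
By (2), (3) and Jensen's inequality,
$$t\langle v_2,Wv_2\rangle\le t\int\big(1-\|\xi-\langle\xi,v_2\rangle v_2\|^2\big)\,dQ\le t-w^2/t. \tag{A7}$$

By (A5), $m$ lies in the ball of radius $10t/9$ about zero. On this ball $g'\ge0.9I$, by (A4). Hence $\langle g(m),n\rangle=\langle g(m)-g(r\phi),n\rangle\ge0.9\|n\|^2$. The component of $g(m)$ orthogonal to $\phi$ has norm at most $w+t\sigma$, so
$$\|n\|\le\tfrac{10}9(w+t\sigma),\qquad r\le\tfrac{10}9t. \tag{A8}$$

Since $g'(r\phi)$ is diagonal, (A4) gives $\gamma_j(r)\le t+L\|n\|^2$. There is therefore an $r'\in[0,r]$ with $\gamma_j(r')\le t$ and $r-r'\le(10/9)L\|n\|^2$. As $t<t_j$, the definition of $t_j$ forces $A_j(r')\ge t_j\ge t+\eta$. Also $|A_j'|\le4Lr$ on $[0,r]$, by (A4). Using $Lr\le2/45$, we obtain
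$$A_j(r)\ge t+\eta-0.2L\|n\|^2. \tag{A9}$$

The reflection $J=2\phi\otimes\phi-I$ preserves $P_0$, so $S(Jx)=JS(x)J$ for all $x$. Thus $S'(r\phi)n$ anticommutes with $J$. It therefore has the form $\phi\otimes z+z\otimes\phi$, with $z\perp\phi$ and $\|z\|\le2Lr\|n\|$.

The entries of the diagonal operator $S(r\phi)$ differ from those of $S(0)$ by at most $Lr^2\le1.25Lt^2$. Since $d_{j-1}\ge25Lt^2$, the $j$th entry is the smallest of the first $j$. Expanding $S(m)$ about $r\phi$ by (A4), we get
$$\langle v_1,S(m)v_1\rangle\ge S_{jj}(r\phi)-L\|n\|^2,$$
$$\langle v_2,S(m)v_2\rangle\le S_{j+1,j+1}(r\phi)-(d_{j+1}-2.5Lt^2)\sigma^2+4Lr\|n\|\sigma+L\|n\|^2.$$
By (A8), $2.2\|n\|^2+4r\|n\|\sigma\le8w^2+13t^2\sigma^2$. Combining these bounds with (A7), (A9) and $W\ge0$, we find that the left-hand side of (A6) is at least
$$\eta+(t^{-1}-8L)w^2+(d_{j+1}-15.5Lt^2)\sigma^2\ge\eta.$$
If $j=k$ and $\tilde\lambda_{k+1}=0$, then $X\in H_k$ almost surely, and any unit vector orthogonal to $H_k$ can serve as $\phi_{k+1}$ without changing $t_k$. Choosing $\phi=\pm v_2$ makes $\sigma=0$, so no condition on $d_{k+1}$ is needed. This proves (A6).

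It remains to deduce that the bias is bounded away from $\pi/2$. Let $a$ be the infimum of $\langle v_1,\Gamma v_1\rangle$ and $b$ the supremum of $\langle v_2,\Gamma v_2\rangle$, so that $a-b\ge\eta$. By the minimax principle, the $j$th eigenvalue of $\Gamma$ is at least $a$, and the $(j+1)$th is at most $b$.

Let $\ell$ be the $k$th eigenvalue, and write $\Phi_k(P)=\psi_1+\psi_2$ with $\psi_1\in H_j$ and $\psi_2\perp H_j$. Taking the inner product of the eigenvalue equation with $\psi_1-\psi_2$ gives
$$\langle(\Gamma-\ell I)\psi_1,\psi_1\rangle=\langle(\Gamma-\ell I)\psi_2,\psi_2\rangle.$$
For $j=k$ we have $\ell\ge a$, and so $(\ell-b)\|\psi_2\|^2\le(\ell-a)\|\psi_1\|^2$. As $0\le\Gamma\le2I$, this yields $\|\psi_2\|^2\le(1-\eta/2)\|\psi_1\|^2$. For $j=k-1$ we have $\ell\le b$, and in the same way $\|\psi_1\|^2\le(1-\eta/2)\|\psi_2\|^2$.

The projections of $\Phi_k(P)$ on $H_k^\perp$ and on $H_{k-1}$, with $H_0=\{0\}$, thus each have squared norm at most $(2-\eta)/(4-\eta)$. Therefore $\langle\Phi_k(P),\phi_k\rangle^2\ge\eta/(4-\eta)$ for all $P\in\mathcal N_\varepsilon$, and $B_k(\varepsilon)<\pi/2$. □

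**Proof of (11), (12) and Theorem 6.** Write $X=VN$, so that $U(m-X)=U(m/V-N)$. We use the identities
$$\|x\|^{-1}=(2\pi)^{-1/2}\int_0^\infty u^{-1/2}\exp(-u\|x\|^2/2)\,du,\qquad\|x\|^{-2}=\frac12\int_0^\infty\exp(-u\|x\|^2/2)\,du.$$
Multiplying a Normal density with mean $c$ and variance $\lambda$ by $\exp(-uz^2/2)$ gives $(1+u\lambda)^{-1/2}\exp[-uc^2/\{2(1+u\lambda)\}]$ times the Normal density with mean $c/(1+u\lambda)$ and variance $\lambda/(1+u\lambda)$. Applying this in each coordinate, conditionally on $V$, gives (11) and
$$S_{ii}(r\phi_{j+1})=\frac12\int_0^\infty\left\{\frac{\lambda_iD_0(u,r)}{1+u\lambda_i}+1(i=j+1)\frac{r^2D_2(u,r)}{(1+u\lambda_i)^2}\right\}du. \tag{A10}$$
This proves (12). The same calculation at $m=0$ gives
$$d_j=\frac{\lambda_j-\lambda_{j+1}}2\int_0^\infty\frac{D(u)}{(1+u\lambda_j)(1+u\lambda_{j+1})}\,du. \tag{A11}$$
It also shows that $E(\|X-m\|^{-2})$ is largest at $m=0$, where it equals $E(V^{-2})\int_0^\infty D(u)\,du/2$.

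(i) The function $\gamma_j$ is continuous and strictly increasing from zero, because $z/(z^2+c)^{1/2}$ is strictly increasing in $z$ for $c>0$. Since $S$ has trace one,
$$A_j(r)=S_{jj}(r\phi_{j+1})+\sum_{i\ne j+1}S_{ii}(r\phi_{j+1})-1.$$
By (A10), $A_j$ is strictly decreasing. It is continuous, starts at $d_j>0$ and tends to $-1$. The two curves therefore cross exactly once, at a height below $d_j$, and that height is $t_j$. The assertion about $\varepsilon_k^*$ follows from (A11) and Theorem 5(i).

(ii) Now $D(u)$ decreases faster than any power of $u$, so (8) holds. By (A11), $d_j\sim(\lambda_j-\lambda_{j+1})\int_0^\infty D(u)\,du/2$. The four spacings in (9) are thus of the same order and tend to zero, so (9) holds for large $k$. Theorem 5(ii) gives the exact formula.

Since $\gamma_j(r_j)<d_j\to0$, the argument leading to (A5) shows that $r_j\to0$. By (11) and dominated convergence, $t_j/r_j\to E(\|X\|^{-1})$. Next, $0\le D(u)-D_0(u,r)\le ur^2D(u)E(V^{-2})/2$, so the first term of (12) at $r=r_j$ is $d_j+o(r_j^2)$. Dominated convergence in the second term then gives $(d_j-t_j)/r_j^2\to E(\|X\|^{-2})$.

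With $c_0=E(\|X\|^{-2})/\{E(\|X\|^{-1})\}^2$, we conclude that $t_j=d_j-\{c_0+o(1)\}d_j^2$. For any fixed $c$, the function $d\mapsto d-cd^2$ is increasing near zero, so $t_k^*=\delta_k-\{c_0+o(1)\}\delta_k^2$. Substitution in $t_k^*/(1+t_k^*)$ gives the stated expansion. □
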